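\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Linear Contextual Bandits Under Attacked Context:\\ The Price of Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear contextual bandit algorithm can be misled by an attacker who alters the feature vectors it sees. Ding, Hsieh and Sharpnack gave the first sub-linear regret bound against fully adaptive attacks of this kind, and later work implies that an attack of budget $C$ in dimension $d$ adds only $\tilde O(dC)$ to the regret. With two arms and unlimited memory it adds just $C$. We show that algorithms with small memory cannot approach this dimension-free rate. For $d\le M\le e^{c\sqrt d}$ and every horizon $T$, any algorithm that keeps $M$ bits between rounds can be forced to suffer regret $\Omega(\min\{\sqrt d\,C/\log M,\ T/(d^2M)\})$. The bound is unconditional. It holds with two arms, a known budget, and true contexts drawn i.i.d.\ from a known distribution, against an attacker who reads the algorithm's memory. For a fixed number of arms, an algorithm with $\tilde O(d^2)$ bits matches the factor $\sqrt d$ up to logarithms. We also show that an oblivious attack forces a factor $d^{1/2-o(1)}$ on algorithms with polynomial memory and $\sqrt T$ regret.
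\end{abstract}

\section{INTRODUCTION}

In a stochastic linear contextual bandit, a player repeatedly chooses among $K$ arms described by $d$-dimensional feature vectors. The mean reward of an arm is an unknown linear function of its features, and the player tries to keep its regret over $T$ rounds small. When the features come from outside the system, they may be manipulated, and a small amount of manipulation defeats the classic algorithms \citep{garcelon}.

\citet{ding} studied defenses against an omniscient attacker who may move the feature vectors by a total distance $C$. They obtained regret $\tilde O(d(C+1)\sqrt T)$ for known $C$, and regret of order $(C+1)T^{3/4}$ for unknown $C$. The algorithm of \citet{he} improves the first bound to $\tilde O(d\sqrt T+dC)$. We call the coefficient of $C$ in such a bound the \emph{price} of the attack, and ask how far it can be reduced.

Existing lower bounds do not answer this question. The context attacker of \citet{ding} moves before the arm is drawn and pays for every arm it touches. As a result, EXP4 over a net of parameters has price $1$. However, it either stores exponentially many weights or recomputes them from the whole history. The algorithms of \citet{ding} and \citet{he} store little more than a $d\times d$ matrix.

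In this work we prove that this difference in memory decides the price. Our contributions are as follows.
\begin{enumerate}
\item We construct an attack, DecoyAttack, that forces regret $\Omega(\min\{\sqrt d\,C/\log M,\ T/(d^2M)\})$ on every player with $M$ bits of memory, for $d\le M\le e^{c\sqrt d}$ (Theorem~\ref{main}). The player may be randomized and computationally unbounded, and $T$ is arbitrary. In particular, regret $\mathrm{poly}(d)\sqrt T+O(C)$ requires $\min\{\sqrt T/\mathrm{poly}(d),\ e^{\Omega(\sqrt d)}\}$ bits.
\item We give a player with $\tilde O(d^2)$ bits and price $\tilde O(\sqrt{Kd})$ (Theorem~\ref{upper}). Hence, for fixed $K$ and known budget, the optimal price with polynomial memory is $\tilde\Theta(\sqrt d)$.
\item DecoyAttack reads the player's memory. We show that an oblivious attack, which observes nothing about the player, still forces price $d^{1/2-o(1)}$ on players with polynomial memory and $\sqrt T$ regret (Theorem~\ref{oblivious}).
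\end{enumerate}

\textbf{Notations:} $\|x\|$ is the Euclidean norm, $\|x\|_V^2=x^\top Vx$ and $[N]=\{1,\dots,N\}$. For $s,z\in\{\pm1\}^n$, $s\circ z$ is the coordinatewise product, and $\chi_W(z)=\prod_{i\in W}z_i$. For functions on $\{\pm1\}^n$, $\E h$ is the uniform average, $\|h\|_{L_2}^2=\E h^2$, $|h|_1=\sum_z|h(z)|$, $\hat h(W)=\E[h\chi_W]$, and $(h*f)(z)=\E_s[h(s)f(s\circ z)]$. Parseval's identity gives
\begin{equation}\label{parseval}
\|h*f\|_{L_2}\le\|h\|_{L_2}\max_W|\hat f(W)|.
\end{equation}

\section{RELATED WORK}

Two lower bounds with dimension-dependent price are known for corrupted rewards. \citet{bogunovic} prove $\Omega(dC)$ when the attacker pays only for the pulled arm. When it pays for the largest corruption over the arms, the price for a fixed action set is $\tilde\Theta(\sqrt d)$ \citep{lattimore,liu}. Both constructions use many arms, and neither bound holds for two-armed context attacks, where EXP4 has price $1$. For randomized players in that setting we know of no earlier lower bound on the price beyond a constant. Table~\ref{compare} compares the results.

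The closest memory lower bounds concern statistical problems on i.i.d.\ streams \citep{svw,dagan,dudeja,pensia}. They trade memory against the number of samples, so they become vacuous on long streams. Theorem~\ref{oblivious} belongs to this line, and its block argument is in the spirit of the weak-signal bounds of \citet{dagan} and \citet{dudeja}. Hiding a direction by matching moments, and finding the moments by duality, are standard in statistical query lower bounds \citep{dks,dkpz}. \citet{dgkpx} prove such a bound for regression with contaminated responses.

Theorem~\ref{main} holds at every horizon and needs a different argument. Its attacker is white-box in the sense of \citet{ajtai}. For the experts problem, \citet{peng} force linear regret on small-memory learners by spoiling the experts they have recently used. Our attack likewise silences what the player remembers, but it must do so with a single fixed $\theta$ and a small budget. Lemma~\ref{exposed} is a pairwise form of the presampling idea from cryptography \citep{unruh,coretti}. Lemma~\ref{mimic} uses the observation of \citet{derman} that a Markov rule can reproduce the one-time marginals of a history-dependent one.

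\begin{table}[h]
\caption{Regret under attacked context with two arms and known budget, up to logarithmic factors.}
\label{compare}
\centering
\begin{tabular}{lcc}
\toprule
Result & Memory & Regret\\
\midrule
Enlarged LinUCB \citep{ding} & $d^2$ numbers & $d(C+1)\sqrt T$\\
CW-OFUL \citep{he} & $d^2$ numbers & $d\sqrt T+dC$\\
EXP4 on a net \citep{auer} & unlimited & $\sqrt{dT}+C$\\
Upper bound (Theorem~\ref{upper}) & $M\gtrsim d^2$ bits & $\sqrt{dT}+C+\min\{\sqrt d\,C,\ dT/\sqrt M\}$\\
\textbf{Lower bound (Theorem~\ref{main})} & $d\le M\le e^{c\sqrt d}$ bits & $\min\{\sqrt d\,C/\log M,\ T/(d^2M)\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{PROBLEM SETTING}

\textbf{Attack context.} We use the model of \citet{ding}. In round $t$ the environment produces true features $\A_t=(x_{t,a})_{a\in[K]}$. The attacker replaces them by $\tilde\A_t=(\tilde x_{t,a})_{a\in[K]}$ and pays $c_t=\sum_a\|\tilde x_{t,a}-x_{t,a}\|$. On every run it must keep $\sum_tc_t\le C$, where $C>0$. The player sees $\tilde\A_t$, pulls $a_t$, and receives $Y_t\in[0,1]$ with conditional mean $x_{t,a_t}^\top\theta$. The parameter $\theta$ and all features have norm at most $1$. The regret is
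\[
R(T)=\sum_{t=1}^T\Big(\max_a x_{t,a}^\top\theta-x_{t,a_t}^\top\theta\Big).
\]
The attacker knows $\theta$, $\A_t$, the player's algorithm and the past, including the player's memory. It does not know the coin flips or the reward noise of the current or later rounds.

\textbf{Bounded memory.} An \emph{$M$-bit player} carries only a state $m_t\in\{0,1\}^M$ between rounds, starting from a fixed $m_1$. It draws $a_t$ from a distribution determined by $(t,m_t,\tilde\A_t)$, and then draws $m_{t+1}$ from a distribution determined by $(t,m_t,\tilde\A_t,a_t,Y_t)$. These rules are arbitrary and may depend on $d$, $T$ and $C$.

\textbf{Two-armed instances.} Our lower bounds use arms $a\in\{\pm1\}$, Bernoulli rewards, and $\theta=(1,\vartheta)/\sqrt2$ for a unit vector $\vartheta\in\mathbb R^{d-1}$. For $\|v\|\le1/8$ and $|\zeta|\le1/8$, let $\A(v,\zeta)$ be the context with features
\begin{equation}\label{embed}
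x_a=\sqrt2\,\big(\tfrac12+a\zeta,\ av\big),\qquad\text{so that}\qquad x_a^\top\theta=\tfrac12+a(\zeta+v^\top\vartheta).
\end{equation}
These features have norm at most $1$. Changing $\A(v,\zeta)$ to $\A(v',\zeta')$ costs at most $3\|v-v'\|+3|\zeta-\zeta'|$. The lower bounds extend to $K>2$ by adding arms with zero features, which a two-armed player can simulate.

\section{UPPER BOUNDS UNDER KNOWN ATTACK BUDGET}

We first record the guarantees against which the lower bounds should be measured. Part (a) is a routine application of EXP4, restarted whenever the memory is full. Part (b) combines the uncertainty weights of \citet{he} with inverse gap weighting \citep{abe,foster} and an online Newton step \citep{hazan}. Proofs omitted from the main text are in the supplementary material.

\begin{thm}\label{upper}
Let $T\ge2$. The true contexts may be chosen adaptively.
\begin{enumerate}
\item[(a)] For every $M\ge1$, some $M$-bit player has $\E[R(T)]\le C+\tilde O(\sqrt{KdT}+KdT/\sqrt M)$.
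\item[(b)] Given $C$, some player with $O(d^2\log(dT))$ bits has $\E[R(T)]=O\big(\sqrt{Kd\log T}\,(\sqrt T+C)\big)$.
\end{enumerate}
\end{thm}

\section{PROPOSED ATTACK - DecoyAttack}

The attack rests on two ideas. First, a cheap modification makes a linear signal almost invisible to anyone who does not already have a good guess of its direction. A faint trace remains, and a patient player could accumulate it. Second, to prevent this, the attacker imitates a game in which the true parameter is one of $N\gg M$ interchangeable candidates. No amount of data identifies the true candidate in that game.

\subsection{Hiding a linear signal}

\begin{lem}\label{hide}
Let $1\le k\le\min\{n,r\}$, $u=\sum_{|W|=k}\chi_W$ and $\Gamma=(2er/k)^k$. There is a function $g$ on $\{\pm1\}^n$ with $\E|g|\le\Gamma$ and $\max|g|\le2^n\Gamma$ such that $f=u-g$ satisfies
\[
\E f=0,\qquad\max_W|\hat f(W)|\le2^{-r}\Gamma,\qquad Z:=\E|f|\ge e^{-k}\tbinom nk^{1/2}-\Gamma.
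\]
\end{lem}

For the rest of this section assume $2\le d\le M\le e^{c\sqrt d}$, where $c>0$ is a small absolute constant. Set
\[
n=d-1,\qquad N=4nM,\qquad\Lambda=2N^2,\qquad r=\lceil\log_2\Lambda\rceil,
\]
and apply Lemma~\ref{hide} with $k=1$. Then $u(s\circ z)=s^\top z$ and $\Gamma=2er=O(\log M)$. Taking $c$ small makes $n$ larger than any given constant and ensures $\Gamma\le\sqrt n/30$. Hence $\sqrt n/3\le Z\le2\sqrt n$. Define
\begin{equation}\label{params}
\epsilon=\min\Big\{\frac1{16n^{3/2}N},\ \frac C{320\,\Gamma T}\Big\},\qquad\eta=(n-2)NZ\epsilon,\qquad q=\frac{2\Gamma}{nNZ}.
\end{equation}
These satisfy $\epsilon n\le1/8$, $\eta\le1/8$ and $q\le2/n$. For $z\in\{\pm1\}^n$ write $\A_z=\A(\epsilon\sqrt n\,z,0)$.

\textbf{The environment.} Let $\vartheta=S/\sqrt n$ with $S$ uniform on $\{\pm1\}^n$. The true contexts are i.i.d., and their law does not depend on $S$. With probability $1-q$ the context is \emph{regular}, equal to $\A_z$ for a uniform $z$. With probability $q/2$ each, it is one of the two \emph{spikes} $\A(0,\pm\eta)$. By \eqref{embed}, arm $a$ has mean reward $\frac12+a\xi_t$, where $\xi_t=\epsilon S^\top z$ for a regular context and $\xi_t=\pm\eta$ for a spike.

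\subsection{The auxiliary game and the attack}

Let $\sigma_s(z)=2^{-n}f(s\circ z)/Z$. Then $|\sigma_s|$ is a probability distribution and $\sum_z\sigma_s(z)=0$.

Fix an $M$-bit player. The auxiliary game starts by drawing a list $G=(s_1,\dots,s_N)$ of independent uniform points of $\{\pm1\}^n$. Its rounds are defined inductively. Given the joint law of $(G,m_t)$, put
\[
P_t^{ij}(s'\mid s,m)=\Prob(s_j=s'\mid s_i=s,\ m_t=m)\qquad(i\ne j),
\]
using the uniform distribution if the conditioning event has probability zero. The \emph{exposed} indices are
\[
B_t(G,m)=\big\{j:\ P_t^{ij}(s_j\mid s_i,m)>\Lambda2^{-n}\text{ for some }i\ne j\big\},\qquad B_t=B_t(G,m_t).
\]
In round $t$, draw $J$ uniformly from $[N]$, and independently declare the round \emph{active} with probability $1/n$.
\begin{itemize}
\item If the round is active and $J\notin B_t$, draw $z_t$ from $|\sigma_{s_J}|$ and set $y_t=\operatorname{sign}\sigma_{s_J}(z_t)$.
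\item Otherwise, draw $z_t$ uniformly and set $y_t=0$.
\end{itemize}
The player is shown $\A_{z_t}$, pulls $a_t$, receives a Bernoulli reward of mean $\frac12+\eta a_ty_t$, and updates its state.

Finally, let $S=s_{i^*}$, where $i^*$ is uniform on $[N]$ and independent of the entire game. The next lemma holds however long the game has run.

\begin{lem}\label{exposed}
In the auxiliary game, for every $t$, we have $\Prob(i^*\in B_t)\le1/n$. Moreover, the law of $(S,m_t)$ is within total variation distance $n^{-1/2}$ of the product of its marginals.
\end{lem}

Now fix $t$ and a pair $(s,m)$ of positive probability. Let $\Prob_{s,m}$ and $\E_{s,m}$ denote conditioning on $\{S=s,m_t=m\}$ in the auxiliary game, and define
\begin{gather}
D(z)=\Prob_{s,m}(z_t=z),\qquad F(z)=\E_{s,m}[y_t\one\{z_t=z\}],\qquad\beta=(1-\tfrac2n)\,\Prob_{s,m}(i^*\notin B_t),\nonumber\\
F'(z)=F(z)-\frac{\beta\epsilon}\eta\,2^{-n}s^\top z,\qquad D'(z)=D(z)-\beta2^{-n}-|F'(z)|.\label{residual}
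\end{gather}
Thus $F'$ is the part of the signal that unattacked regular contexts cannot supply. It is small enough to be supplied by the spikes.

\begin{lem}\label{feasible}
For every such $(t,s,m)$, we have $\sum_zF'(z)=0$, $|F'|_1\le q$ and $D'\ge0$.
\end{lem}

Algorithm~\ref{attack} gives the attack, for now without the budget constraint. It is well defined by Lemma~\ref{feasible} and because $\beta\le1-q$. The attacker does not sample the list $G$. It uses only the tables in \eqref{residual}.

\begin{algorithm}[htb]
\caption{DecoyAttack, round $t$}\label{attack}
\textbf{Input}: $S$, the player's state $m_t$, the true context $\A_t$.
\begin{algorithmic}[1]
\STATE Compute $\beta$, $F'$ and $D'$ for $(t,S,m_t)$.
\STATE If $\A_t$ is regular, then with probability $\beta/(1-q)$ show it unchanged. Call such a round \emph{honest}.
\STATE If $\A_t=\A(0,\varsigma\eta)$ with $\varsigma\in\{\pm1\}$, then with probability $|F'|_1/q$ show $\A_z$, where $z$ is drawn proportionally to $\max\{\varsigma F'(z),0\}$.
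\STATE In all remaining cases show $\A_z$, where $z$ is drawn afresh, proportionally to $D'(z)$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

\begin{lem}\label{mimic}
For every $t$, the pair $(S,m_t)$ has the same law under Algorithm~\ref{attack} as in the auxiliary game.
\end{lem}
\begin{proof}
The claim is clear for $t=1$. Assume it for $t$, condition on $(S,m_t)=(s,m)$ in the real game, and let $\A_{z_t}$ be the context shown. The positive and negative parts of $F'$ each have mass $|F'|_1/2$. So lines 2 and 3 output $z$ with probabilities $\beta2^{-n}$ and $|F'(z)|$. Line 4 is reached with probability $1-\beta-|F'|_1=|D'|_1$, so it outputs $z$ with probability $D'(z)$. Hence $z_t$ has law $D$.

Given that line 4 is reached, $\xi_t$ is independent of $z_t$. It also has mean zero, since a regular context is still uniform and the two spikes are still equally likely. Therefore
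\[
\E[\xi_t\one\{z_t=z\}\mid S=s,m_t=m]=\beta2^{-n}\epsilon\,s^\top z+\eta F'(z)=\eta F(z).
\]
In both games, $a_t$ is drawn by the same rule from $(m_t,z_t)$ and fresh coins. So in both games, given $(S,m_t,z_t,a_t)$, the reward is Bernoulli with mean $\frac12+\eta a_tF(z_t)/D(z_t)$. The laws of $(S,m_t,z_t,a_t,Y_t)$ therefore agree, and so do those of $(S,m_{t+1})$.
\end{proof}

\begin{thm}\label{main}
There is an absolute constant $c>0$ with the following property. Let $2\le d\le M\le e^{c\sqrt d}$, $T\ge1$ and $C>0$. There is a distribution of two-armed contexts such that, when the true contexts are drawn i.i.d.\ from it, every $M$-bit player has
\[
\E[R(T)]\ \ge\ c\,\min\Big\{\frac{\sqrt d}{\log M}\,C,\ \frac T{d^2M}\Big\}
\]
for some $\theta$ and some attack on the context with budget $C$.
\end{thm}
\begin{proof}
First run Algorithm~\ref{attack} for all $T$ rounds. By Lemmas~\ref{exposed} and~\ref{mimic}, a round fails to be honest with probability $\E[1-\beta]\le3/n$. Such a round costs at most $6\epsilon n$, plus $3\eta$ if the context is a spike. Since $\eta q\le2\Gamma\epsilon$,
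\[
\E[c_t]\le18\epsilon+6\Gamma\epsilon\le10\Gamma\epsilon.
\]
By \eqref{params} and Markov's inequality, the total cost exceeds $C$ with probability at most $1/32$.

Call round $t$ a \emph{mistake} if it is honest and $a_tS^\top z_t\le-\sqrt n/2$. A mistake has regret at least $\epsilon\sqrt n$. Let $\psi(s,m)$ be the probability that $a\,s^\top z\le-\sqrt n/2$, where $z$ is uniform and $a$ is the arm pulled in round $t$ from state $m$ on context $\A_z$. For fixed $(a,z)$ and uniform $s$, the variable $a\,s^\top z$ is symmetric, with second moment $n$ and fourth moment at most $3n^2$. The Paley--Zygmund inequality then gives $\E_s\psi(s,m)\ge3/32$ for every $m$. By Lemmas~\ref{exposed} and~\ref{mimic}, and since $n$ is large,
\[
\Prob(\text{round $t$ is a mistake})=\E[\beta\,\psi(S,m_t)]\ge\frac3{32}-\frac1{\sqrt n}-\frac3n\ge\frac1{16}.
\]

Now enforce the budget: the attacker stops for good just before it would overspend. This changes the run with probability at most $1/32$, so at least $T/16-T/32$ mistakes remain in expectation. Every round has nonnegative regret, hence
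\[
\E[R(T)]\ge\frac{\epsilon\sqrt n\,T}{32}=\frac1{32}\min\Big\{\frac T{64n^2M},\ \frac{\sqrt n\,C}{320\,\Gamma}\Big\}.
\]
This is an average over $S$, so it holds for some value of $S$. Since $\Gamma=O(\log M)$, the theorem follows after decreasing $c$ if necessary.
\end{proof}

\begin{remark}
Suppose that $M$-bit players can guarantee $\E[R(T)]\le R_0+\kappa C$ for each $C$, with $M$ in the range of Theorem~\ref{main}. Taking $C=T\log M/(d^{5/2}M)$ shows that
\[
\kappa\ge\frac{c\sqrt d}{2\log M}\qquad\text{or}\qquad M\ge\frac{cT}{2d^2R_0}.
\]
If $M=\mathrm{poly}(d,\log T)$ and $R_0=\mathrm{poly}(d,\log T)\,T^{1-\alpha}$ for a fixed $\alpha>0$, the second alternative fails when $T$ is a large enough power of $d$. Then $\kappa=\Omega(\sqrt d/\log d)$, which matches Theorem~\ref{upper}(b) up to logarithms for fixed $K$. In particular, accepting a slower rate such as the $T^{3/4}$ of \citet{ding} does not lower the price.
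\end{remark}

\begin{remark}
For LinUCB and CW-OFUL implemented in finite precision, and for the player of Theorem~\ref{upper}(b), the state is a function of past contexts, arms and rewards. Against such players, DecoyAttack only needs to watch the interaction.
\end{remark}

\section{LOWER BOUND UNDER OBLIVIOUS ATTACKS}

A player might try to escape Theorem~\ref{main} by keeping secret random bits. This does not lower the exponent $1/2$ if the player also wants $\sqrt T$ regret. The proof applies Lemma~\ref{hide} with $k=\Theta(\log d)$ and uses the monomials of degree $k$ as features.

\begin{thm}\label{oblivious}
Fix $b\ge1$ and $\gamma\in(0,1/2)$. For all sufficiently large $d$, there are a horizon $T\le d^{O_{b,\gamma}(1)}$, a budget $C$, and a finite family of two-armed instances with the following properties. In each instance the true contexts are i.i.d., and the attacker sets the first coordinate of each feature vector to a constant until its budget runs out. Every player with at most $d^b$ bits, even one with free access to a secret random tape, satisfies
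\[
\E[R(T)]\ge d^b\sqrt T+d^{1/2-\gamma}\,C
\]
on some instance of the family.
\end{thm}

\section{CONCLUSION and FUTURE WORK}

We have determined how far the dependence on the budget in the bounds of \citet{ding} for attacked context can be improved. For a fixed number of arms and a known budget, one unit of attack costs at most one unit of regret with unlimited memory, and $\tilde\Theta(\sqrt d)$ units with polynomial memory.

\paragraph{Future Work:} Our bounds do not locate the transition exactly. At $\sqrt T$ regret, and up to factors polynomial in $d$, a constant price needs $\min\{\sqrt T,e^{\Omega(\sqrt d)}\}$ bits, while $\tilde O(T)$ bits suffice. We also leave open the price against oblivious attackers at rates slower than $\sqrt T$.

\section{SUPPLEMENTARY MATERIAL}

\subsection{Proof of Theorem~\ref{upper}}

\begin{proof}
Write $\tilde X_t=\tilde x_{t,a_t}$. For any arm, the regret in round $t$ is at most $c_t$ plus its regret with respect to the values $\tilde x_{t,a}^\top\theta$.

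\textbf{Part (a).} Round the observed features and rewards to accuracy $1/T$. This changes the total regret by $O(1)$. Take a $1/T$-net of the unit ball with at most $(3T)^d$ points. Each point $\theta'$ defines an expert that pulls an arm whose rounded feature has the largest inner product with $\theta'$. The expert nearest to $\theta$ has total regret at most $C+O(1)$.

With $N'$ experts and rewards in $[0,1]$, the expected regret of EXP4 over $H$ rounds to any fixed expert is at most $\sqrt{2HK\log N'}$, also against adaptive adversaries \citep[Theorem 4.2]{bubeck}. Restart it every $H$ rounds. Its weights can be recomputed from the rounded transcript of the current epoch, which takes $O(HKd\log(dT))$ bits. The regret is at most $C+O(T\sqrt{Kd\log T/H})$. Take the largest $H\le T$ that fits in $M$ bits. If no $H\ge1$ fits, the claim follows from $R(T)\le T$.

\textbf{Part (b).} Let $\ell=\log(T+2)$, $\alpha^2=d\ell/(T+C^2)$ and $\lambda=\sqrt K/\alpha$. The state is $(\theta_t,V_t)$, with $\theta_1=0$ and $V_1=I_d$. In round $t$ let $\hat y_a=\tilde x_{t,a}^\top\theta_t$, and let $\hat a$ maximize $\hat y_a$. For $w\in[0,1]$ define a distribution by
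\[
p_a^w=\frac1{K+\lambda w(\hat y_{\hat a}-\hat y_a)}\qquad(a\ne\hat a),
\]
with the remaining mass on $\hat a$. Let $w_t$ be the largest $w\in[0,1]$ such that
\begin{equation}\label{weight}
w^2\sum_ap_a^w\|\tilde x_{t,a}\|_{V_t^{-1}}^2\le\alpha^2.
\end{equation}
By continuity $w_t>0$, and equality holds if $w_t<1$. Pull $a_t\sim p:=p^{w_t}$ and put
\[
V^+=V_t+w_t\sum_ap_a\tilde x_{t,a}\tilde x_{t,a}^\top,\qquad\theta^+=\Pi\big(\theta_t-w_t(\tilde X_t^\top\theta_t-Y_t)(V^+)^{-1}\tilde X_t\big),
\]
where $\Pi$ is the projection onto the Euclidean unit ball in the norm $\|\cdot\|_{V^+}$.

Obtain $V_{t+1}$ by rounding the entries of $V^++I_d/(2T)$ to the nearest multiples of $1/(dT)$. Obtain $\theta_{t+1}$ by rounding the entries of $\theta^+$ toward zero to multiples of $1/(dT^2)$. Then $V^+\preceq V_{t+1}\preceq V^++I_d/T$, and so $I_d\preceq V_t\preceq(T+2)I_d$. The state takes $O(d^2\log(dT))$ bits.

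\emph{Regret in one round.} Let $\mu_a=\tilde x_{t,a}^\top\theta$, let $a'$ maximize $\mu_a$, and put $\mathcal E_t=\sum_ap_a(\hat y_a-\mu_a)^2$ and $\lambda_t=\lambda w_t$. As in \citet{foster},
\begin{align}
\sum_ap_a(\mu_{a'}-\mu_a)&=\sum_ap_a(\hat y_{\hat a}-\hat y_a)+\sum_ap_a(\hat y_a-\mu_a)+(\mu_{a'}-\hat y_{a'})-(\hat y_{\hat a}-\hat y_{a'})\nonumber\\
&\le\frac{K-1}{\lambda_t}+\lambda_t\mathcal E_t+\frac1{2\lambda_t}+\frac1{2\lambda_tp_{a'}}-(\hat y_{\hat a}-\hat y_{a'})\le\frac{2K}{\lambda_t}+\lambda_t\mathcal E_t.\label{igw}
\end{align}
Here we used the AM--GM inequality twice, and then $1/p_{a'}\le K+\lambda_t(\hat y_{\hat a}-\hat y_{a'})$.

\emph{The weights.} Let $\tau_t=w_t\sum_ap_a\|\tilde x_{t,a}\|_{V_t^{-1}}^2\le1$. Since $\det V_{t+1}\ge(1+\tau_t)\det V_t$, we have $\sum_t\tau_t\le2d\ell$. If $w_t<1$ then $1/w_t=\tau_t/\alpha^2$. Hence $\sum_t1/w_t\le3(T+C^2)$.

\emph{The errors.} Let $\Phi_t=\|\theta_t-\theta\|_{V_t}^2$. Projection does not increase the distance to $\theta$, and rounding adds at most $16/T$ to $\Phi_{t+1}$. Thus
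\[
\Phi_{t+1}\le\Phi_t+w_t\mathcal E_t-2w_t(\tilde X_t^\top\theta_t-Y_t)\tilde X_t^\top(\theta_t-\theta)+4w_t^2\|\tilde X_t\|_{V_t^{-1}}^2+16/T.
\]
Let $\E_t$ denote expectation over the arm and the reward of round $t$. The mean reward of arm $a$ is within $c_t$ of $\mu_a$. So \eqref{weight} and the Cauchy--Schwarz inequality give
\begin{align*}
\E_t\Phi_{t+1}&\le\Phi_t-w_t\mathcal E_t+2\alpha c_t\sqrt{\Phi_t}+4\alpha^2+16/T\\
&\le e^{c_t/C}\Phi_t-w_t\mathcal E_t+\alpha^2Cc_t+4\alpha^2+16/T.
\end{align*}
Multiply by $\exp(-\sum_{i\le t}c_i/C)\in[1/e,1]$, which is fixed before the arm is drawn, and sum over $t$. This gives $\E\sum_tw_t\mathcal E_t\le e(17+\alpha^2C^2+4\alpha^2T)=O(d\ell)$. Summing \eqref{igw},
\[
\E[R(T)]\le C+\frac{6K(T+C^2)}\lambda+O(\lambda d\ell)=O\big(\sqrt{Kd\ell(T+C^2)}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{hide}}

\begin{proof}
Let $p$ be a polynomial of degree at most $r$ with $|p|\le1$ on $[-1,1]$. Bernstein's lemma states that $|p|\le(x+\sqrt{1+x^2})^r\le e^{rx}$ on and inside the ellipse with foci $\pm1$ and semi-minor axis $x$. This region contains the disc of radius $x$ about $0$. Cauchy's estimate with $x=k/r$ bounds the $k$-th coefficient of $p$ by $(er/k)^k$.

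After rescaling, the $k$-th coefficient is a linear functional of norm at most $\Gamma$ on the polynomials of degree at most $r$, with the supremum norm on $[-\frac12,\frac12]$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation norm at most $\Gamma$, such that $\int\rho^j\,d\nu=\one\{j=k\}$ for $0\le j\le r$. Define
\[
g(z)=\int\prod_{i=1}^n(1+\rho z_i)\,d\nu(\rho).
\]
The product lies in $[0,2^n]$ and has mean $1$ over $z$, which gives both bounds on $g$. Also $\hat g(W)=\int\rho^{|W|}d\nu$. Hence $\hat f(W)=0$ for $|W|\le r$, and $|\hat f(W)|\le2^{-r}\Gamma$ otherwise.

Finally, every function $h$ of degree at most $k$ satisfies $\|h\|_{L_2}\le e^k\,\E|h|$ \citep[Theorem 9.22]{odonnell}. Since $\|u\|_{L_2}^2=\binom nk$, the bound on $Z$ follows.
\end{proof}

\subsection{Proof of Lemma~\ref{exposed}}

\begin{proof}
Fix $m\in\{0,1\}^M$. Call an ordered pair $(i,j)$ \emph{heavy} if $P_t^{ij}(s_j\mid s_i,m)>\Lambda2^{-n}$. The tables $P_t^{ij}$ are deterministic, so this is an event about $(s_i,s_j)$. For each value of $s_i$, at most a $1/\Lambda$ fraction of the values of $s_j$ make the pair heavy.

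Suppose $|B_t(G,m)|\ge2p$ for an integer $p\ge1$. For each exposed $j$, choose a parent $i$ with $(i,j)$ heavy. The cycles of the parent map are disjoint and have length at least $2$. Deleting one pair from each cycle therefore leaves at least $p$ heavy pairs, with distinct second entries and no cycle.

There are at most $N^{2p}$ such families of exactly $p$ pairs. For a fixed family, reveal the independent entries of $G$ in an order in which parents precede their children. This shows that all $p$ pairs are heavy with probability at most $\Lambda^{-p}$. A union bound over families and over $m$ gives
\[
\Prob(|B_t|\ge2p)\le2^M(N^2/\Lambda)^p=2^{M-p}.
\]
Hence $\E|B_t|\le1+2\sum_{p\ge1}\min\{1,2^{M-p}\}=2M+3\le4M$. Since $i^*$ is independent of $B_t$, we get $\Prob(i^*\in B_t)\le4M/N=1/n$.

For the second claim, $S$ is independent of $i^*$ and the $s_i$ are mutually independent. So the mutual information satisfies
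\[
\mathrm I(S;m_t)\le\mathrm I(S;m_t\mid i^*)=\frac1N\sum_i\mathrm I(s_i;m_t)\le\frac{\mathrm I(G;m_t)}N\le\frac{M\log2}N\le\frac1{4n}.
\]
Pinsker's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{feasible}}

\begin{proof}
Let $\omega=\Prob_{s,m}(i^*\notin B_t)$. Separating the cases $J=i^*$ and $J\ne i^*$ gives
\begin{equation}\label{split}
nF=\frac\omega N\sigma_s+\sum_{s'}P(s')\sigma_{s'},\qquad P(s')=\Prob_{s,m}(J\ne i^*,\ J\notin B_t,\ s_J=s').
\end{equation}
In particular $\sum_zF(z)=0$, and so $\sum_zF'(z)=0$.

We claim that $P\le\Lambda2^{-n}$. Condition further on $i^*=i$ and $J=j\ne i$. Since $(i^*,J)$ is independent of $(G,m_t)$, the probability in question becomes
\[
\Prob(j\notin B_t,\ s_j=s'\mid s_i=s,\ m_t=m).
\]
This is at most $P_t^{ij}(s'\mid s,m)$. It is zero when $P_t^{ij}(s'\mid s,m)>\Lambda2^{-n}$, because $j$ is then exposed. Averaging over $(i,j)$ proves the claim.

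The function $h=2^nP$ satisfies $0\le h\le\Lambda$ and $\E h\le1$, so $\|h\|_{L_2}\le\sqrt\Lambda$. By \eqref{parseval}, Lemma~\ref{hide} and $2^r\ge\Lambda\ge N^2$,
\[
\Big|\sum_{s'}P(s')\sigma_{s'}\Big|_1=\frac{\E|h*f|}Z\le\frac{\sqrt\Lambda\,2^{-r}\Gamma}Z\le\frac\Gamma{NZ}.
\]
By \eqref{params}, $\beta\epsilon/\eta=\omega/(nNZ)$. Substituting $f=u-g$ in \eqref{split} therefore gives
\[
nF'(z)=-\frac\omega{NZ}\,2^{-n}g(s\circ z)+\sum_{s'}P(s')\sigma_{s'}(z).
\]
Hence $|F'|_1\le2\Gamma/(nNZ)=q$.

Finally, inactive rounds contribute $(1-1/n)2^{-n}$ to $D(z)$ and nothing to $F(z)$. Active rounds contribute at least $|F(z)|$ to $D(z)$. Since $|s^\top z|\le n\le NZ$, we also have $|F'(z)|\le|F(z)|+2^{-n}/n$. Thus
\[
D(z)\ge(1-2/n)2^{-n}+|F'(z)|\ge\beta2^{-n}+|F'(z)|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{oblivious}}

We first bound what a small memory can learn from a weak i.i.d.\ signal.

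\begin{lem}\label{stream}
Let $H\ge1$ and $M\ge8$ be integers, and let $\delta=1/(4H)$. Let $\varphi:\{\pm1\}^n\to[-\delta,\delta]$ satisfy $\max_W|\hat\varphi(W)|\le\delta/\sqrt H$. Consider i.i.d.\ pairs $(z,y)$ with $z$ uniform and $y\in\{\pm1\}$, where $\E[y\mid z]=\varphi(s\circ z)$ under $\Prob_s$ and $\E[y\mid z]=0$ under $\Prob_0$. If $m$ is the state of a deterministic $M$-bit algorithm after a fixed number $t\le T$ of pairs, then its laws satisfy
\[
\E_s\,\mathrm{KL}\big(\Prob_0(m)\,\|\,\Prob_s(m)\big)\le3M^2\delta^2\lceil T/H\rceil,
\]
where $\E_s$ averages over uniform $s$.
\end{lem}
\begin{proof}
Cut the stream into at most $\lceil T/H\rceil$ blocks of length at most $H$. The states at the ends of the blocks form a Markov chain, and $\Prob_0$ does not depend on $s$. By the chain rule and data processing, it suffices to prove the bound $3M^2\delta^2$ for one block with a fixed initial state. Let $m'$ be its final state.

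The likelihood ratio of the block is
\[
\prod_i\big(1+y_i\varphi(s\circ z_i)\big)=1+U(s)+U'(s),\qquad U(s)=\sum_iy_i\varphi(s\circ z_i).
\]
It is at least $1-H\delta=3/4$. The terms in the expansion of the product are orthogonal under $\Prob_0$, so $\E_0U'(s)^2\le e^{H\delta^2}-1-H\delta^2\le\delta^2/16$. The likelihood ratio of $m'$ is the conditional $\Prob_0$-expectation of that of the block. Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, the averaged divergence is at most
\[
2\,\E_0\|\bar U_{m'}\|_{L_2}^2+\delta^2/8,\qquad\text{where }\bar U_{m'}(s)=\E_0[U(s)\mid m'].
\]

Take any $h$ with $\|h\|_{L_2}=1$. Then $\E_s[h(s)U(s)]=\sum_iy_i(h*\varphi)(z_i)$. We have $|h*\varphi|\le\delta$, and $\|h*\varphi\|_{L_2}^2\le\delta^2/H$ by \eqref{parseval}. Using $\cosh x\le1+x^2$ on $[-1,1]$,
\[
\E_0\exp\big(\E_s[h(s)U(s)]/\delta\big)\le(1+1/H)^H\le e.
\]
For each value of $m'$, take $h$ proportional to $\bar U_{m'}$, restrict the expectation to that value, and apply Jensen's inequality. This gives $\|\bar U_{m'}\|_{L_2}\le\delta\big(1+\log(1/\Prob_0(m'))\big)$.

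Under $\Prob_0$, the variable $\log(1/\Prob_0(m'))$ exceeds $M\log2+x$ with probability at most $e^{-x}$. Hence $\E_0\|\bar U_{m'}\|_{L_2}^2\le\delta^2(1+M\log2+\sqrt2)^2\le M^2\delta^2$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{oblivious}]
\textbf{Parameters.} For a large integer $L$, set
\[
k=\Big\lfloor\frac{\log(d-1)}{\log(eL)}\Big\rfloor,\qquad n=Lk,\qquad r=\lceil(2b+1)\log_2d\rceil.
\]
Then $L^k\le\binom nk\le(eL)^k\le d-1$. Take $f,g,\Gamma,Z$ from Lemma~\ref{hide}. We have
\[
\frac Z\Gamma+1\ge\Big(\frac{k\sqrt L}{2e^2r}\Big)^k=d^{\,\kappa_L+o(1)}\quad(d\to\infty),\qquad\kappa_L=\frac{\frac12\log L-\log\big(2e^2(2b+1)\log_2(eL)\big)}{\log(eL)}.
\]
Since $\kappa_L\to1/2$, we can fix $L$ with $\kappa_L>1/2-\gamma$. Then $Z\ge100\,d^{1/2-\gamma}\Gamma$ for large $d$. Put $M=\lfloor d^b\rfloor$ and
\[
H=4^{n+r+1},\quad\delta=\frac1{4H},\quad\epsilon=\frac\delta{2^{n+2}\Gamma},\quad T=H\big\lfloor(10M\delta)^{-2}\big\rfloor,\quad C=1+24\epsilon\Gamma T.
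\]
Then $T=2^{O(n+r)}=d^{O_{b,\gamma}(1)}$. For large $d$ we have $10M\delta\le1$, so $\sqrt T\ge\sqrt H/(20M\delta)$ and
\begin{equation}\label{snr}
\epsilon\Gamma\sqrt T\ge\frac{2^r}{40M}\ge\frac{d^{b+1}}{40}\ge d^b.
\end{equation}
In particular, $C\le25\epsilon\Gamma T$.

\textbf{Instances.} Let $\chi(z)=(\chi_W(z))_{|W|=k}$, padded with zeros to length $d-1$. The instance indexed by $s\in\{\pm1\}^n$ has $\vartheta=\binom nk^{-1/2}\chi(s)$. Its true contexts are
\[
\A\Big(\epsilon\tbinom nk^{1/2}\chi(z_t),\ -\epsilon g(s\circ z_t)\Big),
\]
with $z_t$ i.i.d.\ uniform. Both arguments have norm at most $2^n\Gamma\epsilon\le1/8$. By \eqref{embed}, arm $a$ has mean reward $\frac12+a\epsilon f(s\circ z_t)$.

The attacker replaces the second argument by $0$, which sets the first feature coordinate to $1/\sqrt2$. This costs at most $3\epsilon|g(s\circ z_t)|\le1$. It stops for good once it has spent more than $C-1$, so it respects the budget. By Markov's inequality, it stops with probability at most $1/8$.

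\textbf{Regret.} Draw $s$ uniformly. The instances do not react to the player, so we may fix all of its coins. Consider first the run in which the attacker never stops. Its rewards can be written as $Y_t=(1+a_ty_t)/2$, with $(z_t,y_t)$ as in Lemma~\ref{stream} for $\varphi=2\epsilon f$. The player's observations in round $t$ are functions of $(m_t,z_t,y_t)$. Since $|f|\le2^{n+1}\Gamma$, we have $|\varphi|\le\delta$, and also $|\hat\varphi|\le2^{1-r}\epsilon\Gamma=\delta/\sqrt H$.

Lemma~\ref{stream} bounds the averaged divergence by $3/100$. By Pinsker's inequality, the law of $(s,m_t)$ is within $\ell_1$ distance $1/4$ of a law under which $s$ is uniform and independent of $m_t$. Under that law $\E[a_tf(s\circ z_t)]=0$, because $\E f=0$. For each fixed $(s,m_t)$, the average of $a_tf(s\circ z_t)$ over $z_t$ has absolute value at most $Z$. Hence $\E[a_tf(s\circ z_t)]\le Z/4$ in the run we are considering. The regret of round $t$ is $\epsilon\big(|f(s\circ z_t)|-a_tf(s\circ z_t)\big)$, so its expectation is at least $3\epsilon Z/4$.

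The budgeted run agrees with this one until the attacker stops. Given $s$, the event that it has stopped before round $t$ is independent of $z_t$. This event therefore accounts for at most $\frac18\cdot2\epsilon Z$ of the expected regret of that round. Consequently
\[
\E[R(T)]\ge\frac{\epsilon ZT}2\ge50\,d^{1/2-\gamma}\epsilon\Gamma T\ge d^{1/2-\gamma}C+d^b\sqrt T,
\]
where the last step uses $C\le25\epsilon\Gamma T$ and \eqref{snr}. This holds on average over $s$ and the player's coins, hence for some $s$.
\end{proof}

\end{document}
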